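\documentclass[11pt]{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\newcounter{rmnum}
\newenvironment{romannum}{\begin{list}{{\upshape (\roman{rmnum})}}{\usecounter{rmnum}
\setlength{\leftmargin}{22pt}\setlength{\itemsep}{2pt}}}{\end{list}}

\def\wham#1{\smallbreak\noindent\textbf{#1}\ }
\def\R{\mathbb{R}}
\def\D{\mathbb{D}}
\def\clK{\mathcal{K}}
\def\clR{\mathcal{R}}
\def\clC{\mathcal{C}}
\def\clT{\mathcal{T}}
\def\kc{\kappa_{\rm causal}}
\def\kf{\kappa_{\rm freq}}
\def\kl{\kappa_{\rm lin}}

\title{Frequency Decomposition is Optimal to Within a Constant\\
for Causal Demand Dispatch under\\
Symmetric Energy, Power and Ramp Limits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A standard architecture for \textit{demand dispatch} splits the balancing signal into frequency bands using linear filters, and hands each band to the resources suited to it. This paper determines, up to absolute constants, how much capacity the architecture wastes. The setting is worst-case tracking on a single bus, by any finite fleet of resources with constant, symmetric limits on energy, power and ramp rate. The signal is a sum of components that obey given limits of the same kind.
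\begin{romannum}
\item For every such fleet and signal class, a fixed bank of octave filters with suitable participation factors needs at most an absolute constant times the capacity needed by the \textit{best causal policy}, which may be nonlinear and centralized. Linear time-invariant filters with perfect foresight can also save only a constant factor.
\item The capacity required is given, up to absolute constants, by an explicit formula in the ratings of the resources and of the signal.
\end{romannum}
The constants obtained are large, but they do not depend on the number of resources or on their ratings. This is so even though a nonlinear dispatcher with perfect foresight can do better by an unbounded factor. The comparison with causal policies extends to linear thermal loads, with constants that depend only on the order of the thermal model.
\end{abstract}

\section{Introduction}

To absorb the variability of wind and solar power, a balancing authority (BA) can call on generators, batteries, and many kinds of flexible loads. These resources differ by orders of magnitude in how fast they can move, and in how long they can sustain a deviation. The BA must decide in real time which of them is to supply what.

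\subsection{Frequency decomposition}

The approach to demand dispatch described by Bu\v{s}i\'c and Meyn \cite{busmey16} has two layers. In the lower layer, randomized local control makes a class of loads behave as \textit{virtual energy storage}. In the upper layer, the power required by the grid is split by causal filters into low-pass, mid-pass and high-pass signals, which are assigned to resources such as hydro generation, water heaters and fans.

The theory in \cite{busmey16} concerns the lower layer, and the filters are left to the designer. It is natural to ask how they should be chosen, and whether filters should be used at all. A filter bank never looks at the state of any resource. A central controller can watch every state of charge, move energy between resources in quiet periods, and treat large and small disturbances differently. One might expect its advantage to grow with the diversity of the fleet. It is shown here that, for the model that follows, the advantage is bounded.

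\subsection{Storage model}

A \textit{unit} is specified by a power limit $P\in(0,\infty)$, an energy limit $E\in(0,\infty]$ and a ramp limit $\rho\in(0,\infty]$. Its feasible set $\clK(E,P,\rho)$ consists of the measurable functions $u\colon\R\to\R$ that vanish for $t\le0$ and satisfy, for all $t,t'$,
\begin{equation}
\Bigl|\int_0^t u\Bigr|\le E,\qquad |u(t)|\le P,\qquad |u(t)-u(t')|\le\rho|t-t'|.
\label{e:K}
\end{equation}
Here $u$ is the deviation of power from its baseline. An ideal battery has $\rho=\infty$, a generator has $E=\infty$, and a class of flexible loads may have all three limits finite.

The fleet consists of $N$ units, with feasible sets $\clK_i=\clK(E_i,P_i,\rho_i)$. The reference signal is known only to lie in a Minkowski sum
\begin{equation}
\clR=\sum_{j=1}^M\clK(\hat E_j,\hat P_j,\hat\rho_j).
\label{e:R}
\end{equation}
The terms may describe slow ramps, regulation, contingencies, and so on. Only the sum is observed. The integers $N$, $M$ and all of the ratings are arbitrary.

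A \textit{causal policy} maps each $r\in\clR$ to signals $u_1,\dots,u_N$ with $\sum_iu_i=r$, in such a way that references that agree up to time $t$ produce outputs that agree up to time $t$. No linearity or continuity is imposed, so any state feedback is allowed. The policy \textit{achieves} $\kappa$ if $u_i\in\kappa\clK_i$ for every $i$ and every $r\in\clR$. That is, it succeeds when all ratings of the fleet are multiplied by $\kappa$. The infimum of the values achieved by causal policies is denoted $\kc\in[0,\infty]$.

\subsection{Contributions}

The first three items below are contained in Theorem~\ref{t:main}, and refer to the model (\ref{e:K},\,\ref{e:R}).
\begin{romannum}
\item \textit{Near-optimality of frequency decomposition.} For every fleet and signal class there is a frequency decomposition that achieves at most an absolute constant times $\kc$. The filter bank is always the same. Only the participation factors depend on the ratings, and they are computed offline. In operation, each unit needs nothing but the scalar broadcast $r(t)$.

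\item \textit{A capacity formula.} Up to absolute constants, $\kc$ is equal to the explicit quantity $\Pi$ in \eqref{e:Pi}. It compares demand with supply at many time scales simultaneously. A comparison made one frequency at a time can be wrong by an unbounded factor.

\item \textit{Forecasts.} Non-causal linear time-invariant filters obey the same formula. Hence neither nonlinear control nor the filtering of a perfect forecast saves more than a constant factor. Nonlinearity and foresight together can save a factor of order $N$ (Prop.~\ref{t:price}).

\item \textit{Thermal loads.} Items (i) and (ii) extend to units with leakage and internal thermal masses, with constants that depend only on the number of masses per unit (Prop.~\ref{t:tcl}).
\end{romannum}
The constants produced by the proofs are far too large for sizing a real fleet. The content of the results is that they are uniform over all fleets.

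\subsection{Prior work}

Frequency decomposition for flexible loads is advocated in \cite{barbusmey15,busmey16}, and tested in simulation on heterogeneous loads in \cite{matbusmey16}. Coffman, Guo and Barooah \cite{cofguobar20} describe capacity under power, ramp, energy and temperature limits in terms of the spectral density of a stationary reference, with the limits enforced in probability. These papers do not bound the loss relative to other architectures.

Battery models for thermostatic loads are developed in \cite{haosanpoovin15}. For heterogeneous storage there is an optimal causal policy when the fleet only discharges \cite{evatinang20}, and there are sufficient conditions for a priority rule to succeed when it also charges \cite{elsalm26}.

The closest formulation is that of Li, Shetty, Poolla and Varaiya \cite{lishepoovar19}, who study the procurement of resources to cover a set of signals, and introduce the \textit{price of causality}: the ratio of the causal cost to the cost for a dispatcher who knows the signal in advance. Prop.~\ref{t:price} shows that this ratio is unbounded once energy and ramp limits are both present. Theorem~\ref{t:main} therefore cannot be proved by comparison with such a dispatcher, and a lower bound that exploits causality is needed. Nor is near-optimality of linear policies a general fact. Nonlinear controllers can beat linear ones in peak-to-peak control \cite{sto95}, and affine policies can lose an unbounded factor in robust optimization \cite{bergoy12}. We know of no earlier constant-factor guarantee, relative to the best causal policy, for fleets with all three limits.

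Several tools are borrowed. The filter bank is a causal Littlewood--Paley decomposition. Without ramp limits, dividing a known signal among batteries is a problem of $K$-divisibility in interpolation theory \cite{brukru91}, and the grouping of scales in Section~\ref{s:blocks} adapts a standard device from that subject. Adversaries that zoom in on nested time windows are familiar in online scheduling. The main new ingredient is Lemma~\ref{t:pulses}, which hides a long sequence of nested pulses inside $\clR$. The inequalities that it forces are then used as the cut conditions of a transportation problem whose solution is a filter bank.

The design and the main theorem are presented in Section~\ref{s:design}. The upper bound is proved in Section~\ref{s:upper}, and the lower bounds in Section~\ref{s:lower}. Section~\ref{s:ex} contains examples, and Section~\ref{s:conc} concludes.

\section{Design}
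\label{s:design}

\subsection{Assumptions and notation}

The \textit{envelope} of unit $i$ is, up to a constant, the amplitude that it can deliver at time scale $s>0$:
\[
c_i(s)=\min(P_i,\ \rho_is,\ E_i/s).
\]
The envelopes of the signal components are $d_j(s)=\min(\hat P_j,\hat\rho_js,\hat E_j/s)$, and $d=\sum_jd_j$.

In the proofs it is assumed that every triple satisfies
\begin{equation}
P^2\le\rho E .
\label{e:norm}
\end{equation}
This costs only a constant. If $u\in\clK(E,P,\rho)$ and $|u(t)|=p$, then the integral of $u$ over $[t-p/\rho,t+p/\rho]$ has magnitude at least $p^2/\rho$, so that $p^2\le2\rho E$. Replacing $P$ by $\min(P,\sqrt{\rho E})$ therefore shrinks the feasible set by a factor of at most $\sqrt2$, and it leaves the envelope unchanged.

Under \eqref{e:norm} the times $a_i=P_i/\rho_i$ and $b_i=E_i/P_i$ satisfy $a_i\le b_i$, and $[a_i,b_i]$ is called the \textit{band} of the unit. The envelope equals $\rho_is$ below the band, $P_i$ in the band, and $E_i/s$ above it. The band of signal component $j$ is $[\hat a_j,\hat b_j]$.

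Every envelope $c$ is unimodal, $sc(s)$ is nondecreasing, $c(s)/s$ is nonincreasing, and $|c'(s)|\le c(s)/s$. In particular,
\[
f(s)=sd(s)\ \text{ is nondecreasing},\qquad g(s)=d(s)/s\ \text{ is nonincreasing}.
\]
Distance between time scales is measured by the relative variation of the signal envelopes:
\[
x(s)=\int_1^s\frac{\sum_j|d_j'(\tau)|}{d(\tau)}\,{\rm d}\tau .
\]
This function is continuous and nondecreasing, and
\begin{equation}
\bigl|\log \bigl(d(s)/d(\tau)\bigr)\bigr|\ \le\ |x(s)-x(\tau)|\ \le\ |\log(s/\tau)|.
\label{e:x}
\end{equation}
Values of $f,g,x$ at $0$ and $\infty$ are understood as limits. A finite nonempty set $S\subset(0,\infty)$ is called \textit{separated} if $|x(s)-x(\tau)|\ge1$ for all distinct $s,\tau\in S$.

\subsection{Common structure for design}

Let $F_s$ denote the first-order lag with impulse response $s^{-1}e^{-t/s}$, $t\ge0$. The low-pass filters used here are
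\[
L_s=F_s^2(3I-2F_s),\qquad L_0=I,\qquad L_\infty=0 .
\]
For $s$ in the dyadic grid $\D=\{2^n:n\in\mathbb Z\}$, the octave filter is $B_s=L_s-L_{2s}$. A \textit{run} is a nonempty set $J$ of consecutive points of $\D$, possibly infinite. The sum of the octave filters over a run is defined by telescoping:
\[
B_J=L_{\inf J}-L_{2\sup J}.
\]

\wham{Frequency decomposition:} Choose participation factors $w_i\colon\D\to[0,1]$ with $\sum_iw_i\equiv1$, each constant for all sufficiently small $s$ and for all sufficiently large $s$. Unit $i$ supplies
\begin{equation}
u_i=\sum_{s\in\D}w_i(s)\,B_sr .
\label{e:FD}
\end{equation}
This is a finite combination of filters $B_J$, and it defines a causal policy. The infimum of the values achieved by policies of this form is denoted $\kf$.

A second benchmark allows the filters to see the future. Let $H_1,\dots,H_N$ be convolutions with finite signed measures on $\R$, with $\sum_iH_i=I$. They achieve $\kappa$ if, for each $r\in\clR$, the signal $H_ir$ is bounded by $\kappa P_i$, is Lipschitz with constant $\kappa\rho_i$, and has integral at most $2\kappa E_i$ in magnitude over every bounded interval. The infimum is denoted $\kl$. By definition,
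\begin{equation}
\kc\le\kf,\qquad \kl\le\kf .
\label{e:trivial}
\end{equation}

\subsection{Capacity}

Define
\begin{equation}
\Pi=\sup_{S\ {\rm separated}}\ \frac{\displaystyle\sum_{s\in S}d(s)}{\displaystyle\sum_{i=1}^N\max_{s\in S}c_i(s)}\ \in(0,\infty].
\label{e:Pi}
\end{equation}
Demand at separated time scales adds up, while each unit may be counted only once. Taking $S$ to be a singleton gives the usual comparison at a single frequency.

\begin{theorem}
\label{t:main}
There is an absolute constant $C$ such that the following hold for every finite fleet of units \eqref{e:K} and every signal class \eqref{e:R}:
\begin{romannum}
\item $\kf\le C\,\Pi$;
\item $\Pi\le C\,\kc$;
\item $\Pi\le C\,\kl$.
\end{romannum}
Consequently, $\kc\le\kf\le C^2\kc$ and $\kl\le\kf\le C^2\kl$.
\end{theorem}

The last statement follows from (i)--(iii) and \eqref{e:trivial}. Under \eqref{e:norm}, the proofs give the constant $2\times10^6$ in (i), and $3\times10^4$ in (ii) and (iii). No attempt is made to reduce them.

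Because the theorem holds fleet by fleet, it covers two related problems. Tracking to within a tolerance $\varepsilon$ is modeled by adding the unit $\clK(\infty,\varepsilon,\infty)$; the tolerance is then scaled along with the other ratings. And if the BA can buy any multiple of each unit at a given unit price, as in \cite{lishepoovar19}, then the cheapest fleet that suffices under frequency decomposition costs at most $C^2$ times the cheapest that suffices under any causal policy.

Symmetry of the limits cannot be dropped. Two units with power ranges $[-\varepsilon,1]$ and $[-1,\varepsilon]$, and no other limits, can track any $|r|\le1$ by taking its positive and negative parts. A linear policy must also handle $-r$, and so needs $\kappa\ge1/(2\varepsilon)$.

\section{Analysis of the Filter Bank}
\label{s:upper}

\subsection{Filter bounds}

\begin{lemma}
\label{t:filter}
Let $J$ be a run, $\sigma=\inf J$, $\tau=\sup J$, and $m(J)=\sum_j\sup_{[\sigma,\tau]}d_j$. Then for each $r\in\clR$,
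\[
B_Jr\in60\,\clK\bigl(f(\tau),\,m(J),\,g(\sigma)\bigr).
\]
\end{lemma}

\begin{proof}
Write $\partial$ for the time derivative, $\partial^{-1}$ for the integral from $0$, and $\|\cdot\|$ for the operator norm induced by the supremum norm. We have $\|F_s\|=1$, $s\,\partial F_s=I-F_s$, and $I-L_s=(I-F_s)^2(I+2F_s)$. Hence for $n=0,1,2$,
\[
\|\partial^nL_s\|\le20s^{-n},\qquad \|\partial^{-n}(I-L_s)\|\le12s^n .
\]
Since $B_J=L_\sigma-L_{2\tau}=(I-L_{2\tau})-(I-L_\sigma)$, it follows that $\|\partial^nB_J\|\le60\sigma^{-n}$ and $\|\partial^{-n}B_J\|\le60\tau^n$.

For $u\in\clK(E,P,\rho)$, apply these bounds to $\partial^pB_Ju=(\partial^{p-q}B_J)\partial^qu$ with $p,q\in\{-1,0,1\}$. This gives
\[
B_Ju\in60\,\clK\bigl(\min(E,P\tau,\rho\tau^2),\ \min(P,\rho\tau,E/\sigma),\ \min(\rho,P/\sigma,E/\sigma^2)\bigr).
\]
If $c$ is the envelope of $(E,P,\rho)$, the three arguments are $\tau c(\tau)$, $\sup_{[\sigma,\tau]}c$ and $c(\sigma)/\sigma$. The result follows on summing over the components of $r$.
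\end{proof}

\subsection{Blocks}
\label{s:blocks}

A run with infimum $\sigma$ and supremum $\tau$ is called \textit{simple} if it is of at least one of three types:
\[
\text{(P)}\ \ x(\tau)-x(\sigma)\le1,\qquad
\text{(E)}\ \ f(\tau)\le2f(\sigma),\qquad
\text{(R)}\ \ g(\sigma)\le2g(\tau).
\]
Singletons are simple. For large $s$ we have $d(s)=\alpha+\beta/s$ with constants $\alpha,\beta\ge0$. If $\alpha>0$ then $x$ is bounded above, and otherwise $f$ is eventually constant. In either case some upper tail of $\D$ is simple. The same argument with $d(s)=\alpha+\beta s$ and $g$ applies to a lower tail. Hence $\D$ can be partitioned into finitely many simple runs.

Fix such a partition $J_1<J_2<\dots<J_K$ with $K$ minimal, and call its members \textit{blocks}. The union of two adjacent blocks is not simple. Consequently, if $s\in J_k$ and $s'\in J_{k'}$ with $k'\ge k+3$, then
\begin{equation}
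x(s')-x(s)>1,\qquad f(s')>2f(s),\qquad g(s')<\tfrac12g(s).
\label{e:lac}
\end{equation}

Fix a type for each block. The \textit{core} $J_k^*$ is defined to be $J_k$ for type (P), $\{\inf J_k\}$ for type (E), and $\{\sup J_k\}$ for type (R). These singletons lie in $\D$ because $f(0)=g(\infty)=0$. The \textit{amplitude} $A_k$ is the value of $d$ at an arbitrary point of the core. By \eqref{e:x},
\begin{equation}
e^{-1}A_k\le d(s)\le eA_k,\qquad s\in J_k^* .
\label{e:amp}
\end{equation}

A \textit{piece} of block $k$ is a run $J\subset J_k^*$. Its filter $\tilde B_J$ is $B_J$ for type (P), and $B_{J_k}$ for the other two types. If each core is partitioned into finitely many pieces, then the filters of all the pieces sum to the identity.

\begin{lemma}
\label{t:piece}
If $J$ is a piece of block $k$, $\inf_Jc_i>0$ and $r\in\clR$, then
\[
\tilde B_Jr\in224\,\frac{A_k}{\inf_Jc_i}\,\clK_i .
\]
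\end{lemma}

\begin{proof}
It is enough to show that $\tilde B_Jr\in224A_k\,\clK(\sup J,\,1,\,1/\inf J)$, since the set $\clK(\sup J,1,1/\inf J)$ is contained in $\clK_i/\inf_Jc_i$. We apply Lemma~\ref{t:filter}, and use $60(1+e)\le224$.

For type (P), the energy and ramp bounds follow from \eqref{e:amp}. Over the convex hull of $J_k$ we have $\sum_j\int|d_j'|=\int d\;{\rm d}x\le eA_k$, and hence $m(J)\le(1+e)A_k$.

Now let $\sigma=\inf J_k$ and $\tau=\sup J_k$. For type (E) we have $f(\tau)\le2A_k\sigma$ and $g(\sigma)=A_k/\sigma$. Monotonicity of $sd_j(s)$ gives $m(J_k)\le f(\tau)/\sigma\le2A_k$. For type (R) we have $f(\tau)=A_k\tau$ and $g(\sigma)\le2A_k/\tau$. Monotonicity of $d_j(s)/s$ gives $m(J_k)\le\tau g(\sigma)\le2A_k$.
\end{proof}

\subsection{Participation factors}

Two classical facts are required.

\wham{Supply and demand \cite{gal57}.} Consider a finite bipartite graph with demands on one side and capacities on the other. Suppose that the total of every set of demands is at most the total capacity of its neighbors. Then each demand can be divided among its neighbors without exceeding any capacity.

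\wham{Interval covers \cite[Ch.~19]{sch86}.} Suppose that finitely many intervals carry weights $p_i\in[0,1]$, and that each point of a set $Z$ is covered with total weight at least one. Then $p$ is a convex combination of indicator vectors of subfamilies that cover $Z$. This holds because there are finitely many distinct constraints, and a matrix with consecutive ones in each column is totally unimodular.

\paragraph*{Proof of Theorem~\ref{t:main} (i)}
Assume that $\Pi<\infty$, and set $\lambda=3e\Pi$. Suppose that points $s_k\in J_k^*$ are chosen for $k$ in some set of blocks. By \eqref{e:lac}, the points in each residue class of $k$ modulo $3$ form a separated set. Hence \eqref{e:Pi} and \eqref{e:amp} give
\begin{equation}
\sum_kA_k\le\lambda\sum_i\max_kc_i(s_k).
\label{e:Hall}
\end{equation}

When unit $i$ is assigned a share $w$ of a piece $J$ of block $k$, it is \textit{charged} $wA_k/\inf_Jc_i$. By Lemma~\ref{t:piece} and convexity of $\clK_i$, an assignment in which no unit is charged more than $U$ in total achieves $224U$. The same is true of an average of finitely many assignments, with the charges averaged. Any such average is of the form \eqref{e:FD}.

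Let $\clC_k$ denote the set of units whose band contains $J_k^*$. For $s\in J_k^*$,
\begin{equation}
\sum_{i\notin\clC_k}c_i(s)=s\sum_{i:\,a_i>s}\rho_i\ +\ \frac1s\sum_{i:\,b_i<s}E_i\ +\sum_{i\notin\clC_k:\ a_i\le s\le b_i}P_i .
\label{e:three}
\end{equation}
Call block $k$ \textit{tight} if this quantity is at most $A_k/(2\lambda)$ at some $s_k\in J_k^*$, and \textit{loose} otherwise.

\wham{Step 1: Tight blocks.}
Apply \eqref{e:Hall} to any set of tight blocks, with the points $s_k$ just defined. The units outside $\bigcup_k\clC_k$ contribute at most $\frac12\sum_kA_k$ to the right hand side, so that
\[
\sum_kA_k\le2\lambda\sum_{i\in\bigcup_k\clC_k}P_i .
\]
This is the supply and demand condition, with demands $A_k$, capacities $2\lambda P_i$ and neighbors $\clC_k$. The core of each tight block can therefore be shared, as a single piece, among the units of $\clC_k$. No unit is charged more than $2\lambda$ in total.

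\wham{Step 2: Loose blocks, out of band.}
At each point of the core of a loose block $k$, one of the three terms in \eqref{e:three} exceeds $A_k/(6\lambda)$. Let $Z^R$, $Z^E$, $Z^P$ denote the sets of points, over all loose cores, at which the first, second and third term does so, respectively. The first two terms tend to zero as $s\to0$ and as $s\to\infty$, so $Z^R$ and $Z^E$ are finite. Write $A(s)=A_k$ for $s\in J_k^*$.

Give $s\in Z^R$ the demand $A(s)/s$ and the neighbors $\{i:a_i>s\}$. Consider a nonempty subset of $Z^R$ whose smallest element $s$ lies in block $k$. If the subset meets block $k'\ge k$, let $s'$ be its smallest element there. By \eqref{e:amp} and \eqref{e:lac}, its demand within that block is at most
\[
2A_{k'}/s'\le2e\,g(s')\le2e\,2^{-\lfloor(k'-k)/3\rfloor}g(s).
\]
The total demand of the subset is thus at most
\[
12e\,g(s)\le12e^2A_k/s\le72e^2\lambda\sum_{i:\,a_i>s}\rho_i .
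\]
So the supply and demand condition holds with capacities $72e^2\lambda\rho_i$. A neighbor of $s$ has $c_i(s)=\rho_is$. Hence all of the pieces $\{s\}$, $s\in Z^R$, can be shared with a total charge of at most $72e^2\lambda$ to each unit.

For $Z^E$ take the demands $sA(s)$ and the neighbors $\{i:b_i<s\}$. The same computation, with largest elements in place of smallest and $f$ in place of $g$, bounds the demand of a subset with largest element $s$ by $12e\,f(s)\le72e^2\lambda\sum_{b_i<s}E_i$. A neighbor has $c_i(s)=E_i/s$, so the total charge is again at most $72e^2\lambda$.

\wham{Step 3: Loose blocks, in band.}
Fix a loose block $k$. To each unit whose band meets $J_k^*$ without containing it, give the weight $p_i=\min(1,6\lambda P_i/A_k)$. These bands cover each point of $Z^P\cap J_k^*$ with total weight at least one. Hence $p$ is an average of subfamilies that cover this set.

Take one of these subfamilies, and order it by left endpoint. Assign to each of its units the points of $J_k^*$ that lie in its band and in no earlier band. These points, if there are any, form a single piece, and the charge is $A_k/P_i$. Each remaining point of $J_k^*$ lies in the finite set $Z^R\cup Z^E$, and is assigned using the shares from Step~2.

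After averaging over the subfamilies, the in-band charge to unit $i$ from this block is at most $p_iA_k/P_i\le6\lambda$. There are at most two cores that a given band meets without containing them, so the in-band charges total at most $12\lambda$.

\smallskip
Every core has now been assigned, and no unit is charged more than $(14+144e^2)\lambda$. It follows that $\kf\le224(14+144e^2)\,3e\,\Pi\le2\times10^6\,\Pi$. \qed

\section{Limits on Other Policies}
\label{s:lower}

\subsection{Nested pulses}

A sequence $s_1>\dots>s_m$ is called \textit{sparse} if, for each $k<m$,
\[
x(s_k)-x(s_{k+1})\ge4\quad\text{and}\quad f(s_{k+1})\le e^{-3}f(s_k).
\]
By \eqref{e:x}, this implies that $s_{k+1}\le e^{-4}s_k$.

\begin{lemma}
\label{t:sparse}
Each separated set $S$ contains a sparse sequence satisfying $\sum_{s\in S}d(s)\le12\sum_kd(s_k)$.
\end{lemma}

\begin{proof}
Group the points of $S$ by the value of $\lfloor\log f\rfloor$. If $s$ is the smallest point of a group, then the $n$th point after it is at least $e^ns$, by \eqref{e:x}. The value of $d$ at that point is therefore at most $e^{1-n}d(s)$, and the sum of $d$ over the group is at most $3d(s)$. Keep only the smallest point of each group. Of these, keep every fourth, choosing the offset that maximizes the sum of $d$.
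\end{proof}

It is thus enough to bound the ratio in \eqref{e:Pi} for sparse sequences. The next result shows that pulses of full amplitude at all scales of a sparse sequence can be stacked at one instant. The components whose envelopes vary near $s_k$ carry the $k$th pulse at that instant. The components whose envelopes are steady there mask the resulting mismatch, and are released before the next pulse.

\begin{lemma}
\label{t:pulses}
Let $s_1>\dots>s_m$ be sparse. Suppose that each $\phi_k\colon\R\to[-1,1]$ is Lipschitz with constant $1/s_k$, is constant on $[-s_k,s_k]$, and vanishes outside $[-8s_k,8s_k]$. Suppose that $T\ge s_1$, and that $\phi_k(t-T)=0$ for all $k$ and $t\le0$. Then
\[
\frac1{204}\sum_{k=1}^md(s_k)\,\phi_k(\,\cdot-T)\in\clR .
\]
\end{lemma}

\begin{proof}
Write $\theta=t-T$. For $k<m$ choose $s_k^-<s_k$ with $x(s_k)-x(s_k^-)=1/4$, and set $I_k=[s_k^-,s_k]$. By \eqref{e:x},
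\begin{equation}
s_k^-\ge e^{15/4}s_{k+1}>32s_{k+1},\qquad
V_k:=\sum_j\int_{I_k}|d_j'|=\int_{I_k}d\;{\rm d}x\ \in\ \bigl[\tfrac16d(s_k),\tfrac13d(s_k)\bigr].
\label{e:V}
\end{equation}
Set $\mu_k=\phi_k(0)d(s_k)/V_k$, so that $|\mu_k|\le6$. For the last scale set $s_m^-=s_m$, $I_m=\{s_m\}$, and $V_m=\mu_m=s_{m+1}=0$.

\wham{Step 1: The varying components.}
Let $\chi$ be the even, piecewise linear function through $(0,1)$, $(\frac14,1)$, $(\frac12,-1)$, $(1,0)$ that vanishes outside $[-1,1]$. It is Lipschitz with constant $8$, and $\int_0^\infty\chi=0$. Define
\[
h_{jk}(\theta)=\mu_k\int_{I_k}\chi(\theta/s)\,|d_j'(s)|\,{\rm d}s,\qquad h_j=\sum_kh_{jk}.
\]
The intervals $I_k$ are disjoint, and $d_j$ has total variation at most $2\hat P_j$. Hence $|h_j|\le12\hat P_j$. Since $|d_j'|\le\hat\rho_j$, we have almost everywhere
\[
|h_j'(\theta)|\le48\hat\rho_j\int_{|\theta|}^{4|\theta|}\frac{{\rm d}s}{s}\le67\hat\rho_j .
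\]
The integral of $\chi(\,\cdot/s)$ over $(-\infty,\theta]$ is at most $|\theta|$ in magnitude, and is zero if $s\le|\theta|$. By unimodality of $d_j$,
\[
\Bigl|\int_{-\infty}^\theta h_j\Bigr|\le6|\theta|\int_{|\theta|}^\infty|d_j'|\le12|\theta|\sup_{s\ge|\theta|}d_j(s)\le12\hat E_j .
\]

\wham{Step 2: The mismatch.}
Let $\xi_k=d(s_k)\phi_k-\sum_jh_{jk}$. Then
\[
|\xi_k|\le2d(s_k),\qquad|\xi_k'|\le9d(s_k)/s_k^-,\qquad\int|\xi_k|\le32s_kd(s_k).
\]
This function vanishes for $|\theta|\ge8s_k$. If $k<m$ it also vanishes for $|\theta|\le s_k^-/4$, by the choice of $\mu_k$. It follows from \eqref{e:V} that $\xi_1,\dots,\xi_m$ have disjoint supports.

\wham{Step 3: The steady components.}
Set $\delta_{jk}=\min_{I_k}d_j$ if $\hat b_j>s_{k+1}$, and $\delta_{jk}=0$ otherwise. A component with $\hat b_j\le s_{k+1}$ satisfies $s_kd_j(s_k)=s_{k+1}d_j(s_{k+1})$. Consequently,
\[
\sum_j\delta_{jk}\ge d(s_k)-V_k-f(s_{k+1})/s_k\ge\bigl(1-\tfrac13-e^{-3}\bigr)d(s_k)\ge\tfrac12d(s_k).
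\]
Let $\omega_{jk}=\delta_{jk}/\sum_l\delta_{lk}\le2\delta_{jk}/d(s_k)$, and $v_j=\sum_k\omega_{jk}\xi_k$. Because the supports are disjoint,
\[
|v_j|\le4\hat P_j,\qquad|v_j'|\le18\max_kd_j(s_k^-)/s_k^-\le18\hat\rho_j .
\]
Among the indices with $s_{k+1}<\hat b_j$, at most one has $s_k\ge\hat b_j$. Therefore
\[
\int|v_j|\le64\sum_{k:\,s_{k+1}<\hat b_j}s_kd_j(s_k)\le64\Bigl(\hat E_j+\hat P_j\sum_{k:\,s_k<\hat b_j}s_k\Bigr)\le192\hat E_j .
\]

All of these functions vanish for $\theta\le-T$. As a function of $t$, the sum $h_j+v_j$ thus lies in $204\,\clK(\hat E_j,\hat P_j,\hat\rho_j)$. Finally, $\sum_j(h_j+v_j)=\sum_kd(s_k)\phi_k$.
\end{proof}

In the two proofs that follow, a sparse sequence is fixed, and we denote
\[
\bar c_i=\max_kc_i(s_k),\qquad \psi_k(t)=\frac{d(s_k)}{204}\,\beta(t/s_k),
\]
where $\beta$ is the trapezoid through $(0,0)$, $(1,1)$, $(5,1)$, $(6,0)$, equal to zero outside $[0,6]$.

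\subsection{Causal policies}

\paragraph*{Proof of Theorem~\ref{t:main} (ii)}
Consider a causal policy that achieves $\kappa$. We will choose times $t_1=0$ and $t_{k+1}\in W_k:=[t_k+2s_k,\,t_k+3s_k]$, $1\le k\le m$, and test the policy on the signals
\[
r_n(t)=\sum_{k=1}^n\psi_k(t-t_k),\qquad1\le n\le m .
\]
However the times are chosen, each $T\in W_n$ satisfies
\begin{equation}
2s_k\le T-t_k\le3\sum_{l\ge k}s_l\le4s_k,\qquad k\le n .
\label{e:T}
\end{equation}
Lemma~\ref{t:pulses} applies to $s_1,\dots,s_n$ with $\phi_k(\theta)=\beta((\theta+T-t_k)/s_k)$, and shows that $r_n\in\clR$.

Partition the fleet by ramp time: with $s_0=\infty$ and $s_{m+1}=0$,
\[
G_k=\{i:s_{k+1}\le a_i<s_k\},\qquad0\le k\le m .
\]
Let $1\le k\le m$, and suppose that $t_1,\dots,t_k$ have been chosen. Run the policy on $r_k$. The window $W_k$ has length $s_k$, so the mean over $W_k$ of the total output of $G_k$ is at most
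\[
\kappa\sum_{i\in G_k}\min(P_i,2E_i/s_k)\le2\kappa\sum_{i\in G_k}c_i(s_k),
\]
where the inequality uses $a_i<s_k$. Choose $t_{k+1}\in W_k$ at which this total output is no greater than its mean.

Now run the policy on $r_m$. Let $Y_k$ denote the total output of $G_k$, and let $T=t_{m+1}$. The signals $r_m$ and $r_k$ agree up to time $t_{k+1}$. By causality,
\[
Y_k(t_{k+1})\le2\kappa\sum_{i\in G_k}\bar c_i .
\]
This also holds for $k=0$, since $Y_0(0)=0$. If $k<m$, then each unit in $G_k$ has $\rho_is_{k+1}=c_i(s_{k+1})$. The ramp limits and \eqref{e:T} then give
\[
Y_k(T)-Y_k(t_{k+1})\le4\kappa\sum_{i\in G_k}\bar c_i ,
\]
and for $k=m$ the left hand side is zero. At time $T$ every pulse is on its plateau, by \eqref{e:T}. Summing over $k$,
\[
\frac1{204}\sum_kd(s_k)=r_m(T)=\sum_{k=0}^mY_k(T)\le6\kappa\sum_i\bar c_i .
\]
Lemma~\ref{t:sparse} then gives $\Pi\le12\cdot6\cdot204\,\kappa$. \qed

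\subsection{Linear filters with foresight}

\paragraph*{Proof of Theorem~\ref{t:main} (iii)}
Suppose that $H_1,\dots,H_N$ achieve $\kappa$. Lemma~\ref{t:pulses}, applied to the single scale $s_k$ with $T=2s_k$, shows that $\psi_k\in\clR$. Define
\[
y_{ik}(z)=(H_i\psi_k)(zs_k),\qquad\gamma_{ik}=\int_2^3\bigl[y_{ik}(z)-y_{ik}(z-4)\bigr]\,{\rm d}z .
\]
Since $\sum_iH_i=I$, we have $\sum_i\gamma_{ik}=d(s_k)/204$. The three limits on $H_i\psi_k$ imply that $|\gamma_{ik}|\le4\kappa c_i(s_k)$.

Fix $z\in[-2,-1]\cup[2,3]$ and signs $\epsilon_k=\pm1$. Lemma~\ref{t:pulses} applies with $\phi_k(\theta)=\epsilon_k\beta(z+\theta/s_k)$ and $T=8s_1$. By linearity and time invariance, the output of $H_i$ at time $T$ for the resulting signal is $\sum_k\epsilon_ky_{ik}(z)$. The signs are arbitrary, so $\sum_k|y_{ik}(z)|\le\kappa P_i$. Hence $\sum_k|\gamma_{ik}|\le2\kappa P_i$.

If the band of unit $i$ contains some $s_k$, then $P_i=\bar c_i$. Otherwise the values $c_i(s_k)$ decay geometrically on each side of the band, with ratio at most $e^{-4}$, so that $\sum_kc_i(s_k)\le3\bar c_i$. In both cases $\sum_k|\gamma_{ik}|\le12\kappa\bar c_i$. Summing over $i$ and applying Lemma~\ref{t:sparse} gives $\Pi\le12\cdot12\cdot204\,\kappa$. \qed

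\section{Examples}
\label{s:ex}

\subsection{Tracking the full capacity of the fleet}

Take $\clR=\sum_i\clK_i$, which is the set of signals that the fleet can track if they are known in advance. In this case $\kc$ is a price of causality, measured in capacity, and Theorem~\ref{t:main} evaluates it for every fleet up to a constant. Here $d=\sum_ic_i$, so the comparison of demand and supply at any single frequency returns the value one.

\begin{proposition}
\label{t:price}
Suppose that $\clR=\sum_i\clK_i$ and that \eqref{e:norm} holds.
\begin{romannum}
\item If $q$ units have both $E_i$ and $\rho_i$ finite, then $\Pi\le3+11q$.
\item If the finite, nonzero endpoints of the bands lie in an interval $[s_\circ,\Lambda s_\circ]$ with $\Lambda\ge16$, then $\Pi=O(\log\Lambda/\log\log\Lambda)$.
\item For each $n\ge2$ there is a fleet of $n+1$ units with $\Pi\ge(n+1)/2$ and $\log\Lambda=O(n\log n)$. Hence the bounds in {\upshape(i)} and {\upshape(ii)} are of the correct order.
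\end{romannum}
\end{proposition}

\begin{proof}
Let $S$ be separated, and let $D$ be the denominator in \eqref{e:Pi}, so that $d\le D$ on $S$. A \textit{gap} is an interval $[s,s']$ between consecutive points of $S$. Consider the initial part of a gap, over which $x$ increases by one. By \eqref{e:x}, on this part $d\le eD$, and $\sum_i\int|c_i'|\ge(1-e^{-1})d(s)\ge d(s)/2$.

(i) A unit with $E_i=\infty$ or $\rho_i=\infty$ has a monotone envelope, whose variation over all gaps is at most $\max_Sc_i$. By unimodality, each of the other units has variation at most $2eD$ over the initial parts. Hence $\sum_Sd\le D+2(D+2eqD)$.

(ii) Let $Q=\sqrt{\log\Lambda}$. At most $2+\log\Lambda/\log Q$ gaps both meet $[s_\circ,\Lambda s_\circ]$ and have $s'/s>Q$. On every other gap $c_i\le Q\max_Sc_i$, either because the gap is short or because $c_i$ is monotone on it. The variation of $c_i$ over these gaps is thus at most $2Q\max_Sc_i$. Hence $\sum_Sd\le(3+\log\Lambda/\log Q+4Q)D$.

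(iii) Let $Q=400n^2$. Take the unit $\clK(\infty,1,\infty)$ together with $\clK(Q^j,1,Q^{-j})$ for $1\le j\le n$, and let $S=\{Q^{j+1/2}:0\le j\le n\}$. On $[Q^{j-1/2},Q^{j+1/2}]$ the envelope $c_j$ rises from $Q^{-1/2}\le0.05$ to $1$ and falls back, while the other envelopes sum to at most $1.11$. So $x$ increases by at least $2\log(2.11/1.16)>1$, and $S$ is separated. The numerator in \eqref{e:Pi} is at least $n+1$, and the denominator is $1+nQ^{-1/2}\le2$.
\end{proof}

The fleet in (iii) consists of one wide-band resource and many narrow-band loads. Every filter bank falls short of its nominal capacity by a factor of order $n$. Theorem~\ref{t:main} shows that the architecture is not to blame, since every causal controller does the same.

\subsection{Thermostatically controlled loads}

Consider a temperature deviation $\Theta_0$ that is coupled to the ambient and to $n\ge0$ internal thermal masses:
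\begin{equation}
C_0\dot\Theta_0=u-\gamma\Theta_0-\sum_{l=1}^nk_l(\Theta_0-\Theta_l),\qquad C_l\dot\Theta_l=k_l(\Theta_0-\Theta_l),
\label{e:RC}
\end{equation}
with zero initial state, $C_l>0$, $k_l>0$ and $\gamma\ge0$. The feasible set $\clT$ of a \textit{thermal unit} is defined as in \eqref{e:K}, with the energy limit replaced by the dead-band constraint $|\Theta_0|\le\Delta$. When $n=0$ this is a continuous-time version of the first-order model used in \cite{busmey16,haosanpoovin15}. Power is treated as continuously variable, as is usual for a large class of on/off loads.

The \textit{branches} of the thermal unit are the ordinary units
\[
\clK^0=\clK(C_0\Delta,P,\rho),\qquad
\clK^l=\clK(C_l\Delta,\,P\wedge k_l\Delta,\,\rho),\qquad
\clK^{n+1}=\clK(\infty,\,P\wedge\gamma\Delta,\,\rho),
\]
where $1\le l\le n$, and the last is omitted if $\gamma=0$.

\begin{proposition}
\label{t:tcl}
Consider a signal class \eqref{e:R}, and a finite fleet that may include thermal units with at most $\nu-2$ internal masses each. Let $\Pi$ be computed after each thermal unit is replaced by its branches. Then, with $C$ as in Theorem~\ref{t:main},
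\[
\frac{\Pi}{C\nu}\le\kc\le\kf\le2C\nu^2\,\Pi .
\]
\end{proposition}

\begin{proof}
Consider one thermal unit. The heat flows $C_l\dot\Theta_l$, $0\le l\le n$, and $\gamma\Theta_0$ sum to $u$. Denote them by $D_0u,\dots,D_{n+1}u$. Let $q_l(t)$ be the heat held by mass $l$ at time $t$ following a unit impulse, and let $q_{n+1}(t)$ be the heat lost to the ambient. Then $D_l$ is convolution with ${\rm d}q_l$, including the jump at time zero. Each $q_l$ takes values in $[0,1]$. The system matrix in \eqref{e:RC} is similar to a symmetric matrix, so $\dot q_l$ is a combination of at most $n+1$ real exponentials, and changes sign at most $n$ times. It follows that $\|D_l\|\le n+2\le\nu$.

If $u\in\clT$, then $|\Theta_l|\le\Delta$ for each $l$, because $\Theta_l$ is a first-order lag of $\Theta_0$. Hence $|\int_0^tD_lu|\le C_l\Delta$ for $l\le n$, $|D_lu|\le2k_l\Delta$ for $1\le l\le n$, and $|D_{n+1}u|\le\gamma\Delta$. Together with the bound on $\|D_l\|$, this gives $D_lu\in\nu\clK^l$. A causal policy that achieves $\kappa$ for the given fleet therefore yields one that achieves $\nu\kappa$ for the fleet of branches. The first inequality follows from Theorem~\ref{t:main}~(ii).

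Conversely, with Laplace variable $z$, the branch admittances are $Y_0=C_0z$, $Y_l=(1/(C_lz)+1/k_l)^{-1}$ and $Y_{n+1}=\gamma$. If $Y$ is their sum, then $\Theta_0=Y^{-1}u$ and $D_l=Y_l/Y$. For $v\in\clK^l$ the signal $Y_l^{-1}v$ is bounded by $2\Delta$. The temperature produced by $v$ is $D_lY_l^{-1}v$, which is bounded by $2\nu\Delta$. Consequently $\sum_l\clK^l\subset2\nu^2\clT$. The last inequality follows from Theorem~\ref{t:main}~(i), on giving each thermal unit the sum of the participation factors of its branches.
\end{proof}

\section{Conclusions}
\label{s:conc}

For worst-case tracking on a single bus under symmetric limits on energy, power and ramp rate, a fixed bank of linear filters is within an absolute constant of the best causal policy, and the capacity required is given by \eqref{e:Pi} up to a constant. The best constants are not known. It also remains to treat networks, limits that vary with time, and the cycling constraints of individual on/off loads.

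\begin{thebibliography}{99}

\bibitem{barbusmey15}
P.~Barooah, A.~Bu\v{s}i\'c, and S.~Meyn, ``Spectral decomposition of demand-side flexibility for reliable ancillary services in a smart grid,'' in \emph{Proc. 48th Hawaii Int. Conf. on System Sciences}, 2015.

\bibitem{bergoy12}
D.~Bertsimas and V.~Goyal, ``On the power and limitations of affine policies in two-stage adaptive optimization,'' \emph{Math. Program.}, vol.~134, 2012.

\bibitem{brukru91}
Yu.~A. Brudnyi and N.~Ya. Krugljak, \emph{Interpolation Functors and Interpolation Spaces, Vol.~I}. North-Holland, 1991.

\bibitem{busmey16}
A.~Bu\v{s}i\'c and S.~Meyn, ``Distributed randomized control for demand dispatch,'' arXiv:1603.05966, 2016.

\bibitem{cofguobar20}
A.~R. Coffman, Z.~Guo, and P.~Barooah, ``Characterizing capacity of flexible loads for providing grid support,'' arXiv:2005.01591, 2020.

\bibitem{elsalm26}
M.~Elsaadany and M.~R. Almassalkhi, ``Making aggregations reliable: Realizability guarantees for battery fleets with heterogeneous power and energy limits,'' arXiv:2606.01562, 2026.

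\bibitem{evatinang20}
M.~P. Evans, S.~H. Tindemans, and D.~Angeli, ``A graphical measure of aggregate flexibility for energy-constrained distributed resources,'' \emph{IEEE Trans. Smart Grid}, vol.~11, 2020.

\bibitem{gal57}
D.~Gale, ``A theorem on flows in networks,'' \emph{Pacific J. Math.}, vol.~7, 1957.

\bibitem{haosanpoovin15}
H.~Hao, B.~M. Sanandaji, K.~Poolla, and T.~L. Vincent, ``Aggregate flexibility of thermostatically controlled loads,'' \emph{IEEE Trans. Power Syst.}, vol.~30, 2015.

\bibitem{lishepoovar19}
S.~Li, A.~Shetty, K.~Poolla, and P.~Varaiya, ``Optimal resource procurement and the price of causality,'' arXiv:1906.02907, 2019.

\bibitem{matbusmey16}
J.~Mathias, A.~Bu\v{s}i\'c, and S.~Meyn, ``Demand dispatch with heterogeneous intelligent loads,'' arXiv:1610.00813, 2016.

\bibitem{sch86}
A.~Schrijver, \emph{Theory of Linear and Integer Programming}. Wiley, 1986.

\bibitem{sto95}
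A.~A. Stoorvogel, ``Nonlinear $L_1$ optimal controllers for linear systems,'' \emph{IEEE Trans. Automat. Control}, vol.~40, 1995.

\end{thebibliography}

\end{document}
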